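\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bits}{\{0,1\}}
\newcommand{\PP}{\mathcal P}
\title{Counting input entropies and embedding histograms\\ for binary deletion and insertion channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For the binary $k$-deletion and $k$-insertion channels under uniform transmission, we count the distinct input entropies of received words of length $n$, and the distinct lists of embedding histograms through radius $k$. For $k=1,2,3,4$ the logarithms of both counts are $n^{\beta+o(1)}$, with $\beta=1/2,1/2,2/3,3/4$. For each larger fixed $k$ they lie between $n^{1-1/(\lceil k/2\rceil+1)-o(1)}$ and $n^{1-1/k+o(1)}$. We also prove bounds that hold uniformly for $k$ up to a small constant multiple of $n$. In that range the entropy takes exponentially many values exactly when $k=\Omega(\log n)$. When $k=o(\log n)$, almost every word shares all its histograms through radius $k$ with $2^{n-o(n)}$ other words. The upper bounds come from a local expansion of the histograms. The lower bounds come from explicit words whose multiplicities have prescribed prime divisors.
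\end{abstract}

\section{Introduction}
We ask how many values the posterior input entropy takes as the received word ranges over $\bits^n$. The entropy is a function of the embedding histogram, which records how often each multiplicity occurs and forgets which inputs attain it. The count therefore measures how much of the received word survives in these statistics, and how common exact ties are.

Work on this entropy has concentrated on its extreme values, beginning with Atashpendar, Roscoe and Ryan~\cite{ARR} and Atashpendar et al.~\cite{A19}. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} give formulas for one and two errors in both channels. Ma and Zhang~\cite{MZ} find the two-error maximizers and the three-error histograms of alternating words. Two features of their paper suggest our question. Their run identity expresses the two-deletion entropy through two unordered lists of integers, so many words must tie. Their finite comparisons replace the entropy by an integer $Q(y)$, so a tie is an identity between prime factorizations.

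At radius one the histogram is equivalent to the partition of $n$ into run lengths~\cite[Theorems 1 and 2]{SSBY}. At radius two the known formulas allow at most $2^{O(\sqrt n)}$ entropy values. We know of no earlier treatment of the counting problem, and of no subexponential bound at any larger radius.

We determine the growth exponent through radius four. It is the same for both channels, and the same for a single entropy as for the whole list of histograms. At larger radii we determine its distance from one up to a constant factor. This locates the change from subexponential to exponential growth at radius of order $\log n$. The exact exponent for fixed $k\ge5$ is not determined here.

The corresponding problem for labelled subsequence counts of a fixed length is the enumeration of $k$-decks~\cite{CKK}, where the growth is polynomial. Deletion histograms are the subject of Menon and Singh~\cite{MS} and Bruda~\cite{Bruda}. We borrow the comparison of leftmost and rightmost embeddings from the former, and the removal of unused letters is related to the skeleton words of the latter. The idea that distant errors act independently underlies the capacity expansion of Kanoria and Montanari~\cite{KM}. We make it exact for every word by means of the classical cluster expansion~\cite{FV}. Our words without long self-matchings are modelled on synchronization strings~\cite{HS}.

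As in~\cite{MZ}, the letter $n$ always denotes the received length, and logarithms are binary. Implied constants may depend on $k$ when $k$ is declared fixed, and are otherwise absolute.

\section{Embedding histograms and the main theorems}
Let $e(u,w)$ count the \emph{embeddings} of $u$ in $w$, that is, the increasing maps $\mu$ with $w_{\mu(i)}=u_i$. The positions outside the image form the \emph{mask} of the embedding.

Fix $y\in\bits^n$. In the deletion channel $D$, an \emph{input at radius $k$} is a binary supersequence $x$ of length $n+k$, with multiplicity $e_x=e(y,x)$. In the insertion channel $I$ it is a subsequence $x$ of length $n-k$, with $e_x=e(x,y)$. The \emph{histogram} is the multiset of these positive integers. Under uniform transmission the posterior probability of $x$ is proportional to $e_x$. Hence, for $\chi\in\{D,I\}$, the input entropy is
\begin{equation}\label{eq:H}
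 H_{\chi,k}(y)=\log Z_{\chi,k}-\frac{\log Q_{\chi,k}(y)}{Z_{\chi,k}},
 \qquad Q_{\chi,k}(y)=\prod_x e_x^{\,e_x},
\end{equation}
where $Z_{D,k}=2^k\binom{n+k}k$ and $Z_{I,k}=\binom nk$; see~\cite[Lemmas 2 and 3]{SSBY} and~\cite{MZ}.

Let $E_{\chi,k}(n)$ be the number of values of $H_{\chi,k}$, or equivalently of $Q_{\chi,k}$, on $\bits^n$. Call two words \emph{$k$-equivalent} if they have the same histograms in both channels at every radius at most $k$. Let $N_k(n)$ be the number of classes. The number of histograms for one channel at radius $k$ lies between $E_{\chi,k}(n)$ and $N_k(n)$.

\begin{theorem}\label{thm:fixed}
Fix $k\ge1$ and either channel. Put $\kappa=\max(k,2)$. Put $d=\lceil k/2\rceil$ if $k\ne4$, and $d=3$ if $k=4$. As $n\to\infty$,
\begin{equation}\label{eq:fixed}
 \left(\frac{n^{d}}{\log n}\right)^{1/(d+1)}\ll\log E_{\chi,k}(n)\le\log N_k(n)\ll n^{1-1/\kappa}\log n .
\end{equation}
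In particular, for $k=1,2,3,4$ both logarithms are $n^{\beta+o(1)}$, with $\beta=\frac12,\frac12,\frac23,\frac34$, respectively. For $k\le2$ we have $\log E_{\chi,k}(n)=\Theta(\sqrt{n/\log n})$.
\end{theorem}

\begin{theorem}\label{thm:uniform}
There are absolute constants $c,C>0$ such that, for either channel and all $1\le k\le cn$,
\begin{equation}\label{eq:uniform}
 c\,n^{1-48/k}\le\log E_{\chi,k}(n)\le\log N_k(n)\le C\,n^{1-1/(64k)}.
\end{equation}
Thus, for $k=k(n)$ in this range, the two logarithms are $o(n)$ if and only if $k=o(\log n)$, and are $\Omega(n)$ if and only if $k=\Omega(\log n)$.
\end{theorem}

\section{A local expansion at every radius}
\subsection{Cutting at pinned letters}
A \emph{pair} $(u,w)$ consists of a word $w$ and a subsequence $u$. Its \emph{cost} is $|w|-|u|$ and its multiplicity is $e(u,w)$. Let $\lambda$ and $\rho$ be the greedy embeddings from the left and from the right. Every embedding $\mu$ satisfies $\lambda\le\mu\le\rho$. Letter $i$ of $u$ is \emph{pinned} to position $\lambda(i)$ if $\lambda(i)=\rho(i)$.

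The pair is \emph{tight} if the first and last letters of $u$ are pinned to the first and last letters of $w$. A tight pair with $|u|\ge2$ and no other pinned letter is \emph{irreducible}.

\begin{lemma}\label{lem:glue}
Let $b$ be a letter. The pairs $(u'b,w'b)$ and $(bu'',bw'')$ are both tight if and only if $(u'bu'',w'bw'')$ is tight and its displayed letters are pinned to each other. In that case the embeddings of the whole pair are exactly the unions of embeddings of the two parts.
\end{lemma}
\begin{proof}
Suppose both parts are tight. The greedy embedding from the left follows that of the first part, arrives at the displayed $b$, and continues as in the second part. The same holds from the right. Conversely, if the displayed letters are pinned to each other, then $\lambda$ and $\rho$ restrict to the greedy embeddings of the parts, so tightness passes to the parts. The last assertion holds because every embedding matches the displayed letters.
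\end{proof}

In particular, a tight pair keeps its multiplicity when a common prefix and suffix are attached.

Fix a channel, and put $\hat y=\#y\#$ with a new letter $\#$. A \emph{block} is an interval $J$ of positions of $\hat y$, together with an irreducible pair of positive cost. We require the factor $\hat y_J$ to be the shorter member of the pair for $D$ and the longer member for $I$, and we allow $\#$ only as an end letter. Two blocks \emph{overlap} if their intervals share at least two positions. Every block overlaps itself.

For any input $x$, the words $\hat x$ and $\hat y$ form a tight pair. Cut it at all pinned letters and ignore the pieces of cost zero. By Lemma~\ref{lem:glue}, this is a bijection between the inputs at radius $a$ and the sets of pairwise nonoverlapping blocks of total cost $a$. The multiplicity $e_x$ is the product of the multiplicities of the blocks.

Work in the $\mathbb Q$-algebra with basis $[1],[2],\ldots$ and product $[v][v']=[vv']$. The formal series
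\[
 G(y)=\sum_{a\ge0}t^a\sum_{x\text{ at radius }a}[e_x]
\]
records all the histograms of $y$. By the bijection, it is the partition function of nonoverlapping blocks, where a block of cost $a$ and multiplicity $e$ has weight $t^a[e]$. The cluster expansion~\cite[Chapter 5]{FV}, used here only as an identity of formal series, states that
\begin{equation}\label{eq:mayer}
 \ln G(y)=\sum_{s\ge1}\frac1{s!}\sum_{\gamma_1,\ldots,\gamma_s}
 \varphi(\gamma_1,\ldots,\gamma_s)\,t^{a_1+\cdots+a_s}[e_1\cdots e_s].
\end{equation}
Here $\gamma_i$ runs over blocks, with cost $a_i$ and multiplicity $e_i$. The integer $\varphi$ is the sum of $(-1)^{|F|}$ over the edge sets $F$ of connected spanning subgraphs of the overlap graph on $\{1,\ldots,s\}$.

Given $k$, a \emph{cluster} is a tuple of blocks with connected overlap graph and total cost at most $k$. Its \emph{support}, the union of its intervals, is an interval. Only clusters contribute to~\eqref{eq:mayer} modulo $t^{k+1}$. The clusters with support $J$ depend only on the word $\hat y_J$. Writing $\psi(\hat y_J)$ for their total contribution, we obtain
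\begin{equation}\label{eq:local}
 \ln G(y)\equiv\sum_J\psi(\hat y_J)\pmod{t^{k+1}}.
\end{equation}
The right side determines all histograms through radius $k$ in the chosen channel.

\subsection{Repetitive factors}
An \emph{alignment} of a word $z$ is a list of \emph{links} $(i,j)$, strictly increasing in both coordinates, with $i\le j$ and $z_i=z_j$. Its \emph{defect} is $|z|$ minus the number of links. Note that $j-i$ never exceeds the defect. A link is \emph{shifted} if $i<j$.

Put $V(\ell,s)=\sum_{i\le s}\binom\ell i$, so that $V(\ell,s)\le(3\ell/s)^s$ for real $0<s\le\ell$. An alignment is determined by its two coordinate sets, and each shifted link determines a letter from an earlier one. Hence, over $q$ letters, at most
\begin{equation}\label{eq:count}
 V(\ell,s)^2q^{\ell-m}
\end{equation}
words of length $\ell$ have an alignment with defect at most $s$ and at least $m$ shifted links.

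Call a word \emph{repetitive} if it has an alignment of defect at most $4k$ whose links are all shifted. For an integer $L\ge4$, the number of repetitive words over $\{0,1,\#\}$ of any given length at most $Lk$ is at most
\begin{equation}\label{eq:rep}
 V(Lk,4k)^2\,3^{4k}\le(2L)^{8k}.
\end{equation}
For $L=64$ this is less than $2^{64k}$. We can therefore fix a binary word $\omega$ of length $64k$ that is not repetitive. We call it the \emph{wall}.

A pair $(u,w)$ of cost $a$ gives an alignment of each of its members. For $w$ take the links $(\lambda(i),\rho(i))$. For $u$ take the links $(i,j)$ with $\rho(i)=\lambda(j)$. The first has defect $a$. The second has defect at most $a$, since the images of $\lambda$ and $\rho$ share at least $|u|-a$ positions. In both alignments the unshifted links correspond exactly to the pinned letters.

\begin{lemma}\label{lem:rep}
Every factor of the support of a cluster is repetitive. In particular, no support contains a copy of $\omega$.
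\end{lemma}
\begin{proof}
Going from left to right, divide the factor into consecutive pieces, each contained in a different block of the cluster. Consider a piece inside a block of cost $a$, with the alignment just described. Keep the shifted links that have both ends in the piece.

A position of the piece can fail to be a second coordinate in three ways. It may have had no link, it may be one of the two pinned ends of the block, or it may be among the first $a$ positions of the piece. So the defect is at most $2a+2\le4a$. Concatenating the alignments of the pieces gives defect at most $4k$.
\end{proof}

\section{The upper bounds}
\subsection{Arbitrary radius}
\begin{lemma}\label{lem:long}
Let $L\ge4$ be an integer with $Lk\le n$. A record of $O(n\log L/L)$ bits about $y$ determines, in both channels, all clusters whose support is longer than $Lk$.
\end{lemma}
\begin{proof}
Let $U$ be the union of the intervals of length exactly $Lk$ on which $\hat y$ is repetitive. By Lemma~\ref{lem:rep}, it contains every long support. A minimal subfamily with union $U$ covers no position three times, so it has at most $m=2(n+2)/(Lk)$ members. Record their starting positions and their letters. By~\eqref{eq:rep} there are at most
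\[
 V(n+2,m)(2L)^{8km}\le(3Lk/2)^m(2L)^{8km}=2^{O(n\log L/L)}
\]
records. The record determines $U$ and the letters on $U$, and hence all clusters supported there.
\end{proof}

We now prove the upper bound in~\eqref{eq:uniform}. Put $L=\lfloor n^{1/(32k)}\rfloor$. If $L<4$, then $\log N_k(n)\le n\le2n^{1-1/(64k)}$.

Otherwise $k\le\log n$, and Lemma~\ref{lem:long} accounts for the long intervals in~\eqref{eq:local}. The short intervals are accounted for by the number of occurrences in $\hat y$ of each repetitive word of length at most $Lk$. There are at most
\[
 Lk(2L)^{8k}\le kL^{12k+1}\le n^{13/32}\log n
\]
such words, so their counts take $O(\sqrt n)$ bits. Therefore
\[
 \log N_k(n)\ll\sqrt n+\frac{n\log L}L\ll\frac n{\sqrt L}\ll n^{1-1/(64k)}.
\]

\subsection{Fixed radius}
Call a pair \emph{plain} if its two words have the same number of runs. Every embedding then maps the $i$th run into the $i$th run, so the multiplicity is a product of binomial coefficients. All other pairs lose one degree.

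\begin{lemma}\label{lem:degree}
A nonplain pair $(u,w)$ of cost $a$ satisfies $e(u,w)\le2|w|^{a-1}$.
\end{lemma}
\begin{proof}
Every mask contains an entire run of $w$. At most $|w|^{a-1}$ masks contain two adjacent positions. Any other mask contains a singleton run whose neighbours are retained. Delete the other $a-1$ positions first; this run remains a singleton. Single deletions from different runs give different words, so its position is determined by $u$ and the other $a-1$ positions. This leaves at most $|w|^{a-1}$ further masks.
\end{proof}

Fix $k\ge2$, and let $G_0(y)$ be the part of $G(y)$ coming from inputs with as many runs as $y$. If the run lengths of $y$ are $r_1,\ldots,r_R$, then for $D$ and $I$, respectively,
\[
 G_0(y)=\prod_i\sum_{a\ge0}t^a\left[\tbinom{r_i+a}a\right],\qquad
 G_0(y)=\prod_i\sum_{0\le a<r_i}t^a\left[\tbinom{r_i}a\right].
\]
Both series are determined by a partition of $n$, and hence by $O(\sqrt n)$ bits.

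The number of runs minus one is additive under gluing, and cannot increase on passing to a subsequence. So $G_0$ is the partition function of the plain blocks. By~\eqref{eq:mayer}, the difference $\ln G-\ln G_0$ modulo $t^{k+1}$ is the sum over clusters containing a nonplain block.

Take $L=\lceil n^{1/k}\rceil$. Lemma~\ref{lem:long} describes the long clusters. For a short cluster containing a nonplain block, Lemma~\ref{lem:degree} and the trivial bound $e(u,w)\le|w|^a$ give
\[
 e_1\cdots e_s\le2(Lk+k)^{k-1}.
\]
These clusters therefore contribute to only $O(L^{k-1})$ terms $t^a[v]$. Each coefficient is a multiple of $1/k!$ of size $n^{O(1)}$, since there are $n^{O(1)}$ clusters. Altogether
\[
 \log N_k(n)\ll\sqrt n+\frac{n\log L}L+L^{k-1}\log n\ll n^{1-1/k}\log n .
\]
Since $N_1\le N_2$, this proves the upper bound in~\eqref{eq:fixed}.

\subsection{Entropies at radii one and two}
The next lemma is the classification behind~\cite[Theorem 4]{SSBY} and the mask grouping in~\cite[Section 4.1]{MZ}. We include its short proof.

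\begin{lemma}\label{lem:two}
Two masks of size two in a binary word give the same subsequence exactly in the following cases.
\begin{enumerate}
\item They remove equally many letters from each run.
\item One meets runs $i,i+1$ and the other meets runs $j,j+1$, where $i<j$ and runs $i+1,\ldots,j$ are singletons.
\end{enumerate}
\end{lemma}
\begin{proof}
The first condition is clearly sufficient. Under the second, both masks shorten the same alternating factor by two.

Conversely, let the masks be $p_1<p_2$ and $q_1<q_2$ with $p_1\le q_1$, and compare the results letter by letter. If $q_1<p_2$, the word is constant from $p_1$ to $q_1$, and also between $p_2$ and $q_2$ inclusive. This is the first case. If $p_2\le q_1$, the word is constant on $[p_1,p_2-1]$, has period two on $[p_2-1,q_1+1]$, and is constant on $[q_1+1,q_2]$. The middle factor is constant or alternating, giving the first or second case.
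\end{proof}

Put $f(v)=v\log v$, with $f(0)=0$. At radius one, $\log Q$ is $\sum_if(r_i+1)$ for $D$ and $\sum_if(r_i)$ for $I$. If $y$ has $q$ nonsingleton runs of total length $U$, the run identity~\cite[Lemma 3.1]{MZ} reads
\[
 \log Q_{D,2}=(n-U)(f(3)+4n)+\sum_{r_i\ge2}\Bigl\{f\bigl(\tbinom{r_i+2}2\bigr)+(2n-r_i)f(r_i+1)\Bigr\}+\sum_{j=0}^qf(m_j),
\]
for certain positive integers $m_j$ with sum $n+U+q+1$. Lemma~\ref{lem:two} gives
\[
 \log Q_{I,2}=\sum_i\Bigl\{f\bigl(\tbinom{r_i}2\bigr)+(n-r_i)f(r_i)\Bigr\}
 +\sum_K\Bigl\{f\Bigl(\sum_{i\in K}r_ir_{i+1}\Bigr)-\sum_{i\in K}f(r_ir_{i+1})\Bigr\}.
\]
Here $K$ runs over the classes of two or more indices identified by the second case of that lemma. Each product $r_ir_{i+1}$ in such a class has a factor equal to one, so these products have total at most $2n$.

Expand the logarithms of the binomial coefficients. In all four cases $\log Q$ becomes a linear combination of boundedly many quantities, with coefficients depending only on $n$. Each quantity is either an integer of size $O(n^2)$ or a sum
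\begin{equation}\label{eq:sum}
 \sum_{v\in\mathcal M}v^j\log v,\qquad j\in\{1,2\},
\end{equation}
over a multiset $\mathcal M$ of positive integers with total $O(n)$. It remains to count the values of~\eqref{eq:sum}.

The sum equals $\sum_pp^jb_p\log p$ over primes $p$, where $b_p=\sum_{v\in\mathcal M,\,p\mid v}(v/p)^j\nu_p(v)$ and $\nu_p$ is the $p$-adic valuation. The integers $b_p$ with $p\le n^{1/3}$ take $O(n^{1/3}\log n)$ bits. For large $n$, each $v$ has at most three larger prime factors, counted with multiplicity. Hence
\[
 \sum_{p>n^{1/3}}p\sqrt{b_p}\le\sum_{v\in\mathcal M}v\sum_{p>n^{1/3}}\nu_p(v)=O(n).
\]
For $0<\tau<1/2$, the logarithm of the number of solutions of this inequality is at most
\[
 O(\tau n)+\sum_p\log\sum_{b\ge0}2^{-\tau p\sqrt b}\ll\tau n+\frac1{\tau\log(1/\tau)}.
\]
The last step uses Chebyshev's bound, since the summand is $O(\log(2/(\tau p)))$ for $\tau p\le1$ and $O(2^{-\tau p})$ otherwise. Taking $\tau=(n\log n)^{-1/2}$ gives $\log E_{\chi,k}(n)\ll\sqrt{n/\log n}$ for $k\le2$.

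\section{The lower bounds}
\subsection{Counting by prime divisors}
We distinguish values of $Q$ by the primes dividing them. The \emph{multiplicities of a word} will mean the distinct multiplicities of its inputs at radii at most $k$, in the chosen channel.

\begin{lemma}\label{lem:assembly}
Let $\PP$ be a set of $T$ primes. Suppose each $p\in\PP$ divides the multiplicity of a tight binary pair $(u_p,w_p)$ of cost at most $k$, with $|w_p|\le\ell$. Put $g_p=u_p$ for $D$ and $g_p=w_p$ for $I$. Suppose that, for each of the words
\begin{equation}\label{eq:test}
 \omega g_p\omega\quad(p\in\PP),\qquad \omega10^K1\quad(k\le K\le n),
\end{equation}
at most $S$ primes of $\PP$ divide one of its multiplicities, where $S$ is a positive integer. If $M\ge1$, $M(\ell+64k)+65k+2\le n$ and $T\ge(M+1)S$, then
\[
 E_{\chi,k}(n)\ge\left(\frac T{(M+1)S}\right)^M.
\]
\end{lemma}
\begin{proof}
For each subset $\{p_1<\cdots<p_M\}$ of $\PP$, form
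\[
 y=\omega g_{p_1}\omega g_{p_2}\cdots\omega g_{p_M}\omega\,10^K1,
\]
with $K\ge k$ chosen to make the length $n$. Replace one $g_{p_i}$ by the other member of its pair, and spend any remaining errors on lengthening or shortening $0^K$. By Lemma~\ref{lem:glue}, the resulting input at radius $k$ has multiplicity divisible by $p_i$. So every $p_i$ divides $Q_{\chi,k}(y)$.

Conversely, a prime divisor of $Q_{\chi,k}(y)$ divides the multiplicity of a block of cost at most $k$. By Lemma~\ref{lem:rep} this block contains no wall. It is therefore a block of one of the $M+1$ displayed factors of the form~\eqref{eq:test}, and its multiplicity is a multiplicity of that factor. Thus at most $(M+1)S$ primes of $\PP$ divide $Q_{\chi,k}(y)$.

A given value of $Q$ consequently arises from at most $\binom{(M+1)S}M$ of the $\binom TM$ subsets. The quotient of these binomial coefficients is at least the stated bound.
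\end{proof}

\begin{lemma}\label{lem:few}
Let $z$ be a binary word with $R$ runs. In channel $I$ it has at most $2^{R+k}$ multiplicities. Suppose every alignment of $z$ of defect at most $k$ has at most $X$ links joining different runs. Then in channel $D$ it has at most
\begin{equation}\label{eq:few}
 2^k\binom{X+k+R}R\binom{X+2k+R+1}k
\end{equation}
multiplicities. One may always take $X=Rk$.
\end{lemma}
\begin{proof}
A subsequence is determined by the number of letters removed from each run. This proves the first assertion. The last holds because links satisfy $j-i\le k$.

Let $x$ be a supersequence at radius at most $k$. Removing the letters used by no embedding does not change $e(z,x)$, so assume that every letter is used. For $r\ge2$, let $b_r$ be the last position of run $r-1$. Let $h_r$ count the positions $j$ of run $r$ with $\lambda(j)\le\rho(b_r)$, and put $h_1=0$. These positions form an initial segment of the run. In the alignment of $z$ given by the pair $(z,x)$, each of them is either not a second coordinate or is linked from an earlier run. Hence $\sum_rh_r\le X+k$.

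Suppose $\lambda$ skips a position $p$ with $\lambda(j-1)<p<\lambda(j)$, where $\lambda(0)=0$ and $j$ lies in run $r$. Greediness gives $x_p\ne z_j$. Some embedding sends a position $i$ to $p$. Then $\lambda(i)\le p$, so $i<j$, and $z_i\ne z_j$ puts $i$ in an earlier run. It follows that
\[
 \lambda(j-1)<p\le\rho(i)\le\rho(b_r).
\]
So $j$ is among the first $h_r+1$ positions of its run.

Once the $h_r$ are chosen, the skipped letters therefore lie in at most $X+k+R$ known gaps or after the end of $z$. There are at most $k$ of them, and their values are forced except at the end. Counting these choices gives~\eqref{eq:few}.
\end{proof}

\subsection{Fixed radius}\label{sec:fixedlower}
\begin{lemma}\label{lem:stair}
Fix $d\ge1$. Every sufficiently large prime $p$ divides the multiplicity of a tight binary pair of cost $2d-1$ whose words have $O(1)$ runs and length $O(p^{1/d})$. The constants depend only on $d$.
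\end{lemma}
\begin{proof}
Put $U_j=10^j1$ and $W_j=10^{j+1}10^j1$. For integers $a_1,\ldots,a_d>d$, let
\begin{align*}
 u&=1\;0^{a_d}\,U_{d-1}\,0^{a_{d-1}}\cdots U_1\,0^{a_1}\;1,\\
 w&=10^d\;0^{a_d-d}\,W_{d-1}\,0^{a_{d-1}-(d-1)}\cdots W_1\,0^{a_1-1}\;01 .
\end{align*}
The cost is $2d-1$. The embedding $\lambda$ sends the two ones of $U_j$ to the first two ones of $W_j$, and $\rho$ sends them to the last two. Both match the end letters. So the pair is tight, and every embedding omits exactly one of the three ones in each $W_j$.

Omitting the third one leaves $j+1$ choices inside $W_j$ and gives $j$ extra zeros to the following run. Omitting the second leaves $\binom{2j+1}j$ choices and gives no extra zeros. Omitting the first leaves one choice and gives $j+1$ extra zeros to the preceding run. Regard the zeros in the prefix $10^d$ and the suffix $01$ as extra zeros too. The run $0^{a_j}$ then has $0$, $1$ or $\binom{a_j+j}j$ embeddings, according as it receives zeros from neither side, one side or both sides.

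From left to right, the omissions must therefore be some third ones, at most one second one, and then first ones. Summing over these patterns gives
\begin{equation}\label{eq:stair}
 e(u,w)=\sum_{j=1}^d\frac{d!}{j!}\binom{a_j+j}j+\sum_{j=1}^{d-1}\frac{d!}{(j+1)!}\binom{2j+1}j .
\end{equation}

Restrict $a_2,\ldots,a_d$ to multiples of $(d!)^2$. Their binomial coefficients are then congruent to one modulo $d!$. Let $v_0$ be the value of~\eqref{eq:stair} at the smallest admissible parameters, and let $v\ge v_0$ with $v\equiv v_0\pmod{d!}$.

As in the combinatorial number system, increase $a_d,a_{d-1},\ldots,a_1$ in turn as far as possible without exceeding $v$. Inductively $a_j=O(v^{1/d})$, and the remainder after this choice is $O(v^{(j-1)/d})$. The remainder is always a multiple of $d!$, and $a_1$ has coefficient $d!$, so the process ends exactly at $v$. Every prime $p>\max(v_0,d)$ has such a multiple $v\le d!\,p$.
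\end{proof}

Fix $k\ne4$, and put $d=\lceil k/2\rceil$ and $L=A(n\log n)^{1/(d+1)}$, where $A\ge1$ is a constant. Let $\PP$ consist of the primes in $(L^d,2L^d]$. Then $T\gg L^d/\log n$, and Lemma~\ref{lem:stair} supplies pairs with $\ell=\Theta(L)$.

The words~\eqref{eq:test} have $O(1)$ runs, and hence $O(1)$ multiplicities by Lemma~\ref{lem:few}. Each multiplicity is at most $(2n)^k$, so it has $O(1)$ prime divisors in $\PP$. Thus $S=O(1)$, independently of $A$. For $M=\lfloor n/(3\ell)\rfloor$ we get
\[
 \frac T{(M+1)S}\gg\frac{L^{d+1}}{n\log n}=A^{d+1}.
\]
Choose $A$ so that the left side is at least two. Lemma~\ref{lem:assembly} gives $\log E_{\chi,k}(n)\ge M\gg n/L$, which is the lower bound in~\eqref{eq:fixed}.

\subsection{Radius four}
At radius four a periodic factor supplies a third parameter. For $a,b\ge4$ and $s\ge1$, let
\[
 u=1\,0^a\,1(001)^s\,0^b\,1,\qquad w=1\,0^a\,1000\,1(001)^s\,0^b\,1 .
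\]
Every embedding omits exactly one of the ones of $w$. It cannot omit an end letter, since $a,b\ge4$. So the pair is tight. Summing over the $s+2$ inner ones gives
\[
 e(u,w)=\binom{a+3}3+10+18(s-1)+3\binom{b+2}2 .
\]
Take $a$ and $b$ divisible by $108$. The same greedy choice attains every large $v\equiv14\pmod{18}$ with $a,b,s=O(v^{1/3})$. Every large prime $p$ has such a multiple $v\le18p$.

We can now repeat the argument of Section~\ref{sec:fixedlower} with $d=3$, provided that $S=O(1)$ still holds for $z=\omega g_p\omega$. Call the runs $0^a$ and $0^b$ of $z$ \emph{marked}. All other runs of $z$, and all its alternating factors, have length at most a constant $C_0$.

Let $(u',w')$ be the pair formed by $z$ and an input at radius at most four, and suppose that its multiplicity has a prime divisor larger than $L^3$. Since $|w'|=O(L)$, the multiplicity is not a product of binomial coefficients with entries at most $|w'|$. So the pair is nonplain, and Lemma~\ref{lem:degree} shows that its cost is four. Call a run of $w'$ \emph{heavy} if it is longer than $C_0+4$, and call the positions in all other runs \emph{light}.

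Only $O(L^2)$ masks of this pair contain two light positions. Indeed, choose and delete the other two positions first. The remaining word has $O(1)$ light positions in each run, and its alternating factors have length $O(1)$. By Lemma~\ref{lem:two}, there are $O(1)$ ways to finish with two light positions.

Some mask therefore has at most one light position. As the pair is nonplain, this mask consists of a singleton run and three positions in heavy runs. Suppose that the singleton is at an end of $w'$ or has no heavy neighbour. Then both greedy embeddings assign runs exactly as this mask does; in the second case the merged run fills both neighbours. The multiplicity would be a product of binomial coefficients, which is impossible. So the singleton is interior and adjacent to a heavy run.

In channel $I$ we have $w'=z$, which has at most two heavy runs. This leaves $O(1)$ inputs. In channel $D$, the word $w'$ arises from $z$ by adding three zeros to the marked runs and inserting a one inside a marked run. If that one is more than four positions from every other one, no embedding uses it, and the multiplicity is that of a plain pair. Again $O(1)$ inputs remain. Hence $S=O(1)$, and Theorem~\ref{thm:fixed} is proved.

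\subsection{Growing radius}
The constants in Lemma~\ref{lem:stair} grow with $d$. For the uniform bound we use an expansion in a fixed base.

\begin{lemma}\label{lem:base}
Let $B\ge4$ and $a_0,\ldots,a_{d-1}\ge2$, and put $W=110\,1^{B-2}\,01$. The words
\begin{align*}
 u&=1\;0^{a_0}\,1^{B-1}\,0^{a_1}\cdots1^{B-1}\,0^{a_{d-1}}\;1,\\
 w&=10\;0^{a_0-1}\,W\,0^{a_1-1}\cdots W\,0^{a_{d-1}-1}\;01
\end{align*}
form a tight pair of cost $3d-2$, and
\begin{equation}\label{eq:base}
 e(u,w)=\sum_{j=0}^{d-1}a_jB^j+\binom B2\sum_{j=0}^{d-2}B^j+B^{d-1}.
\end{equation}
\end{lemma}
\begin{proof}
Each inner run of $u$ has a displayed \emph{core} in $w$, namely $0^{a_j-1}$ or $1^{B-2}$, which is one letter too short. Its \emph{left spares} are the last zero, or the last two ones, before the core. Its \emph{right spare} is the first letter of the same value after the core.

The embedding $\lambda$ places each inner run in its left spares and core, and $\rho$ places it in its core and right spare. Both match the end letters. So the pair is tight, and every embedding places each inner run within its core and spares. The right spare of a run lies between the left spares and the core of the next run. Thus the only restriction is that a run using its right spare prevents the next run from using a left spare.

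Classify embeddings by the first run that uses its right spare. All later runs are then forced. Each earlier zero run has one placement, and each earlier one run has $B$. The run itself has $a_j$ placements if it is $0^{a_j}$, and $\binom B2$ otherwise. If no right spare is used, there are $B^{d-1}$ embeddings. Adding these cases gives~\eqref{eq:base}.
\end{proof}

Let $k\ge48$, $d=\lceil k/3\rceil$ and $B\ge128$. For a word $\sigma\in\bits^d$, take
\begin{equation}\label{eq:digits}
 a_j=(1+2\sigma_j)B+\delta_j,\qquad0\le\delta_j<B .
\end{equation}
The cost is at most $k$, and $|w|\le2Bk$. With $\sigma$ fixed, \eqref{eq:base} runs through $B^d$ consecutive integers as the digits $\delta_j$ vary. So every prime up to $B^d$ divides one of these multiplicities. The purpose of $\sigma$ is to control the deletion channel when $k$ exceeds the run lengths.

\begin{lemma}\label{lem:sigma}
There is a choice of $\sigma$ such that, for all digits in~\eqref{eq:digits}, every alignment of $\omega u\omega$ of defect at most $k$ has $O(k\log B)$ links joining different runs.
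\end{lemma}
\begin{proof}
Put $s=5k/(B-1)\le d$. By~\eqref{eq:count}, we can choose $\sigma$ so that each of its alignments of defect at most $s$ has at most $2\log V(d,s)\le2s\log B$ shifted links.

Take an alignment of $\omega u\omega$ of defect at most $k$. Discard the links that start in the prefix $\omega1$ or end in the suffix $1\omega$. There are at most $128k+2$ of them, and what remains is an alignment of the interior of $u$ with defect at most $k$.

Call a zero run $r$ \emph{regular} if the links leaving it are exactly the links entering some zero run $r'$, and they miss fewer than $B$ positions of each of the two runs. An irregular run $r$ falls into one of four cases.
\begin{enumerate}
\item At least $B$ of its positions are not first coordinates. There are at most $k/B$ such runs, and they include those with no outgoing link.
\item It is linked to two zero runs. A one run between these contains no second coordinate, and different $r$ give different one runs. There are at most $k/(B-1)$ such runs.
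\item Its only target is also the target of another run. Then a one run adjacent to $r$ contains no first coordinate. There are at most $2k/(B-1)$ such runs.
\item Its only target is not shared, but has at least $B$ positions that are not second coordinates. There are at most $k/B$ such runs.
\end{enumerate}
Thus at most $s$ zero runs are irregular.

For a regular run, the lengths of $r$ and $r'$ differ by less than $B$, so their bits of $\sigma$ agree. The regular runs therefore give an alignment of $\sigma$ of defect at most $s$. Hence all but $s(1+2\log B)$ zero runs are regular with $r'=r$. Call the other zero runs \emph{exceptional}.

Links do not cross. A link between different runs must therefore start in an exceptional run or in the one run just before it. These two runs have total length less than $5B$. The number of such links is at most $5Bs(1+2\log B)=O(k\log B)$.
\end{proof}

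We finish the proof of Theorem~\ref{thm:uniform}. Suppose first that $k\ge48$. Let $B_0\ge128$ be a sufficiently large absolute constant, and put
\[
 B=\max\bigl(B_0,\lceil n^{24/k}\rceil\bigr),\qquad\ell=2Bk,\qquad M=\left\lfloor\frac n{4Bk}\right\rfloor .
\]
For small enough $c$, the hypothesis $k\le cn$ gives $M\ge1$. This is immediate if $B=B_0$. Otherwise $k<24\log n$ and $B\le\lceil\sqrt n\rceil$, while $n\ge48/c$ is large. The length condition of Lemma~\ref{lem:assembly} follows.

Let $\PP$ consist of the primes up to $B^d$, with the pairs just constructed. Chebyshev's bound gives $T\ge B^{k/4}$. The words~\eqref{eq:test} have $O(k)$ runs. In channel $D$ we may take $X=O(k\log B)$ for $\omega g_p\omega$, by Lemma~\ref{lem:sigma}, and $X=64k+2$ for $\omega10^K1$. By Lemma~\ref{lem:few}, each of these words has at most $(\log B)^{O(k)}\le B^{k/12}$ multiplicities in the relevant channel.

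Each multiplicity is at most $(2n)^k$, so it has at most $k\log(2n)$ prime divisors. Since $(M+1)k\le n$ and $n^2\le B^{k/12}$, we can take $S$ with
\[
 (M+1)S\le n^2B^{k/12}\le B^{k/6}.
\]
Lemma~\ref{lem:assembly} now yields
\[
 \log E_{\chi,k}(n)\ge\frac{Mk}{12}\ge\frac n{96B}\gg n^{1-24/k}.
\]

If $k<48$, then $n^{1-48/k}\le1$, and Theorem~\ref{thm:fixed} gives $E_{\chi,k}(n)\ge2$ for all large $n$. Decreasing $c$ proves the lower bound in~\eqref{eq:uniform} in every case.

\section{Exact ties and open exponents}
\begin{corollary}\label{cor:ties}
The following statements hold.
\begin{enumerate}
\item If $k=o(\log n)$, all but a fraction $1/n$ of the words in $\bits^n$ are $k$-equivalent to $2^{n-o(n)}$ other words.
\item Fix $k$ and either channel, and let $d$ be as in Theorem~\ref{thm:fixed}. For large $n$, two distinct entropy values differ by at most $2^{-c_k(n^d/\log n)^{1/(d+1)}}$, where $c_k>0$.
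\item If $n\ge256k+6$, there are two $k$-equivalent words of length $n$ that are not related by reversal, complementation or both.
\end{enumerate}
\end{corollary}
\begin{proof}
The classes with fewer than $2^n/(nN_k(n))$ members contain at most $2^n/n$ words in total. So the first statement follows from Theorem~\ref{thm:uniform}. The second follows from Theorem~\ref{thm:fixed}, because all entropies lie in $[0,\log Z_{\chi,k}]$.

For the third we interchange segments between repeats, as Ukkonen~\cite{Ukk} does for factor counts. Consider the six words
\[
 \omega z_1\omega z_2\omega z_3\omega\,0^{\,n-256k-6},
\]
where $(z_1,z_2,z_3)$ is a permutation of $(00,01,10)$. No support contains a wall, so the sum~\eqref{eq:local} is the same for all six, in each channel. An orbit under reversal and complementation has at most four members.
\end{proof}

The second statement bears on the integer comparisons in~\cite{MZ}: already at radius three, separating all entropies by approximations of a common accuracy needs at least $n^{2/3-o(1)}$ bits of precision. Menon and Singh~\cite{MS} conjectured that the deletion histograms at all radii determine a word up to reversal and complementation. The third statement shows that radii linear in $n$ are necessary for some words.

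Our bounds do not meet for fixed $k\ge5$, where they place the exponent between $1-1/(\lceil k/2\rceil+1)$ and $1-1/k$. The construction at radius four suggests that closing this gap requires control of periodic factors as well as long runs. Our lower bound for $E_{\chi,k}(n)$ also leaves out the range $k>cn$. Finally, Corollary~\ref{cor:ties} shows that a typical word cannot be identified from radii $o(\log n)$. We do not know whether its histograms through radius $O(\log n)$ identify it up to symmetry.

\end{document}
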